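\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\tr}{tr}

\title{On the discount factor needed for solving stochastic\\ mean-payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
We study turn-based stochastic games with $n$ states in which every
reward and every transition probability is a fraction with numerator
and denominator at most $M$ in absolute value. No common denominator is
assumed. Let $H(n,M)$ be the value of $1/(1-\beta)$ beyond which, in
all such games, pure positional strategies that are optimal for the
discount factor $\beta$ are also optimal for the mean payoff. Gurvich
and Miltersen proved that $\ln H(n,M)=O(n^2\ln M)$. We prove that
\begin{itemize}
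\item $\ln H(n,M)=\Theta\big(n\cdot\min\{M/\ln M,\ n\ln(2+M/n)\}\big)$
for all large $n$ and all $M\ge2$,
\item $\ln H(n,M)\sim nM/\ln M$ if $M\to\infty$ and
$M=o(n\ln n\ln\ln n)$, and
\item for fixed $M\ge 2$, $H(n,M)^{1/n}$ tends to the largest least
common denominator of a probability vector whose entries have
denominators at most $M$.
\end{itemize}
The lower bounds hold for one-player games with rewards 0 and 1 and a
single binary choice.
\end{abstract}

\section{Introduction}
Gurvich and Miltersen \cite{GM} reduce stochastic mean-payoff games to
simple stochastic games. Their first step replaces the mean payoff by a
discounted payoff, with a discount factor so close to 1 that the
discounted optimal strategies remain optimal without discounting. We
determine, up to a constant factor, how many bits this discount factor
must have. We need the following notions.
\begin{itemize}
\item {\bf Gillette games} \cite{Gil}. Such a game $G$ has finitely
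many states, each owned by Player 1 or Player 2 and each with finitely
many actions. The owner of the current state selects an action. The
action specifies a reward, which Player 2 pays to Player 1, and the
distribution of the next state. If the rewards are $r_0,r_1,\ldots$,
the payoff is $\sum_i\beta^ir_i$ in the {\em discounted} game
$G_\beta$, $0<\beta<1$, and $\liminf_t\frac1t\sum_{i<t}r_i$ in the {\em
undiscounted} (or mean-payoff) game $G_1$.
\item {\bf Height}. The height of a fraction $a/q$ in lowest terms is
$\max\{|a|,|q|\}$. The height of a vector, a Markov chain or a game is
the largest height of a number in its description.
\item {\bf Dice}. A die is a rational probability vector. Its {\em
faces} are its nonzero entries, and its {\em denominator} is their
least common denominator. We write $L(n,M)$ for the largest denominator
of a die of height at most $M$ with at most $n$ faces. Such a die never
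has more than $M$ faces, and we put $L(M)=L(M,M)$. For instance,
$L(M)=M$ for $M\le5$, while $L(6)=12$ is attained by
$(\frac14,\frac14,\frac16,\frac13)$.
\end{itemize}
A strategy is {\em optimal} if it secures the value of the game, in
expectation, from every initial state. Both players have optimal pure
positional strategies in $G_\beta$ and in $G_1$, and it is enough to
test such strategies against pure positional replies \cite{Shapley,LL}.
From now on, all strategies are pure and positional.

The {\em horizon} $H(G)$ is the least $T\ge1$ such that, whenever
$1/(1-\beta)>T$, every optimal strategy of $G_\beta$ is optimal in
$G_1$. Let $H(n,M)$ be the largest horizon of a game with at most $n$
states and height at most $M$. In this notation, Lemma 1 of \cite{GM}
says that
\begin{equation}\label{gm}
H(n,M)\le (n!)^2\,2^{2n+3}M^{2n^2}.
\end{equation}

Our examples have a very restricted form. A {\em witness for $T$} is a
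game with rewards 0 and 1 in which one state of Player 1 has two
actions, all other states have one, and the following holds: the first
of the two actions is strictly better in $G_1$, but the second is
strictly better in $G_\beta$ for every $\beta$ with $1/(1-\beta)\le T$.
A witness for $T$ has horizon at least $T$. Moreover, every rational
discount factor that solves it correctly has denominator greater than
$T$. Put
\[
\Phi(n,M)=\min\Big\{\frac{M}{\ln M},\ n\ln\Big(2+\frac Mn\Big)\Big\}.
\]
\begin{theorem}\label{main}
There is an absolute constant $n_0$ for which the following hold.
\begin{enumerate}
\item For $n\ge n_0$ and $M\ge2$ we have
$\ln H(n,M)=\Theta(n\,\Phi(n,M))$, with absolute constants.
\item For each fixed $M\ge2$ we have
$\lim_{n\to\infty}H(n,M)^{1/n}=L(M)$. Also, $\ln L(M)\sim M/\ln M$ as
$M\to\infty$.
\item If $n,M\to\infty$ and $M=o(n\ln n\ln\ln n)$, then
$\ln H(n,M)\sim nM/\ln M$.
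\item For $n\ge n_0$ and $M\ge n^4$,
\[
(M/n)^{(n-4)^2/4}\ \le\ H(n,M)\ \le\ n\,2^{n+4}M^{(n+2)^2/2}.
\]
\end{enumerate}
All the lower bounds are given by witnesses.
\end{theorem}
So, for fixed $\epsilon>0$ and $M\ge n^{1+\epsilon}$, the discount
factor in (\ref{gm}) has optimal length up to a constant factor. For
very large $M$, the exponent $2n^2$ can be lowered to $n^2/2+O(n)$, but
not below $n^2/4-O(n)$. For $M\le n^{1+o(1)}$, on the other hand, the
length in (\ref{gm}) is not of the right order.

Horizons have been studied several times since \cite{GM}. Upper bounds
appear in \cite{AM,GP,GGK}, and Boros, Elbassioni, Gurvich and Makino
\cite{BEGM} gave examples with exponential horizon. The closest earlier
work is that of Allamigeon, Gaubert, Grand-Cl\'ement and Katz
\cite{AGGK}. They assume integer rewards and one denominator $M$ {\em
common} to all probabilities. For rewards bounded by $M$, their upper
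bound is $2^{O(n)}M^{n+O(1)}$, and they give examples that match its
order in the common denominator. Examples of that kind can therefore
show no more than $\ln H(n,M)=\Omega(n\ln M)$. In the other direction,
clearing denominators in their bound gives $\ln H(n,M)=O(nM)$. At
$M=n$, this leaves a gap between $n\ln n$ and $n^2$. Theorem \ref{main}
gives $(1+o(1))n^2/\ln n$.\footnote{A polynomial time algorithm for
Gillette games has recently been announced; see the account in
\cite{ACIT}. We do not use it. The horizon is a property of the games
and does not depend on how they are solved.}

The upper bounds are Lemmas \ref{diceupper} and \ref{upper}. The latter
uses one-step deviations and the matrix forest theorem, as \cite{AGGK}
does, and it clears denominators row by row, as Skomra \cite{Skomra}
does. The role of primes near $M/\ln M$ is familiar from Egyptian
fractions \cite{BE,Martin}. Most of the work is in the lower bounds. We
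show that a random walk driven by a single die can collect almost the
whole denominator of the die once per state, with little cancellation
(Lemma \ref{walk}). We then turn this large denominator into a near tie
between two actions, using only $o(n)$ further states. These states are
arranged in a compressed form of the sampling trees of Knuth and Yao
\cite{KY}.

\section{Proofs}
The letter $\ell$ always denotes a prime. We use the prime number
theorem in the forms $\pi(x)\sim x/\ln x$ and
$\sum_{\ell\le x}\ln\ell\sim\ln\lcm(1,\ldots,\lfloor x\rfloor)\sim x$.
Implied constants are absolute unless we say otherwise.

\begin{lemma}\label{diceupper}
For $n,M\ge2$ we have $L(n,M)\le M^{n/2}$ and
$\ln L(n,M)=O(\Phi(n,M))$. As $M\to\infty$, we have
$\ln L(M)\le(1+o(1))M/\ln M$.
\end{lemma}
\begin{proof}
Take a die of height at most $M$, with at most $n$ faces and with
denominator $L$. If $\ell^e>1$ is the largest power of $\ell$ dividing
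$L$, then it divides the denominators of at least two faces, because
the faces sum to an integer. Hence $L^2\le M^n$. Also, each prime
contributes at most $\ln M$ to $\ln L$.

For a prime $\ell>\sqrt M$ dividing $L$, let $J_\ell$ be the set of
faces whose denominators are divisible by $\ell$. Write these
denominators as $\ell u_j$, where $u_j\le M/\ell$, and let $\mu_\ell>0$
be the sum of these faces. The sets $J_\ell$ are disjoint, so
$\sum_\ell\mu_\ell\le1$. Since $1-\mu_\ell$ is the sum of the other
faces, the denominator of $\mu_\ell$ is prime to $\ell$. Therefore
\begin{equation}\label{mass}
\mu_\ell\ge1/\lcm(u_j:j\in J_\ell).
\end{equation}

Fix $\epsilon>0$ and let $y=(1+\epsilon)M/\ln M$. For $\ell>y$, the
least common multiple in (\ref{mass}) is at most
$e^{(1+o(1))M/y}=M^{1/(1+\epsilon)+o(1)}$. So at most this many primes
above $y$ divide $L$, and
\[
\ln L\le\big(\pi(y)+M^{1/(1+\epsilon)+o(1)}\big)\ln M
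=(1+\epsilon+o(1))M/\ln M.
\]
This proves the last claim, and it gives $\ln L=O(M/\ln M)$ for all
$M\ge2$.

It remains to show that $\ln L=O(n\ln(2+M/n))$. The bounds above imply
this if $M\le2n$ or $M\ge n^2$, so let $2n<M<n^2$. The primes up to $n$
contribute at most $\pi(n)\ln M=O(n)$. Among the primes $\ell>n$
dividing $L$, at most $\sqrt n$ have $\mu_\ell\ge1/\sqrt n$. By
(\ref{mass}), each of the others has $(M/n)^{|J_\ell|}>\sqrt n$. As
$\sum_\ell|J_\ell|\le n$, there are at most $2n\ln(M/n)/\ln n$ of them.
Each prime contributes at most $2\ln n$, and the claim follows.
\end{proof}

\begin{lemma}\label{upper}
For $n,M\ge2$ we have $H(n,M)\le n\,2^{n+4}(M\,L(n,M))^{n+2}$. For
fixed $M\ge2$ we have $H(n,M)\le L(M)^{n+o(n)}$.
\end{lemma}
\begin{proof}
Let $G$ have $n$ states and height at most $M$, and put $L=L(n,M)$. Let
$x,y$ be optimal strategies of the two players in $G_\beta$. Let $P$
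and $r$ be the transition matrix and the reward vector that they
define. For $\rho>0$ put $w(\rho)=(\rho I+I-P)^{-1}r$. For an action at
state $s$, with reward $a$ and distribution $p$, put
\[
\Delta(\rho)=a-r_s+(p-P_s)\,w(\rho),
\]
where $P_s$ is row $s$ of $P$. At $\rho_0=(1-\beta)/\beta$ we have
$w(\rho_0)=\beta v$, where $v$ is the value vector of $G_\beta$. Hence
$\Delta(\rho_0)=a+\beta pv-v_s$. By Shapley's equations, this is at
most 0 for actions of Player 1 and at least 0 for actions of Player 2.

Let $\chi(\rho)=\det(\rho I+I-P)=\sum_jF_j\rho^j$. By the matrix forest
theorem \cite{CA}, $F_j$ is the total weight of the spanning forests of
$P$ directed towards $j$ roots, and the entries of the adjugate of
$\rho I+I-P$ have nonnegative coefficients. The forests with a given
set of roots have total weight at most 1, so $0\le F_j\le\binom nj$.
Each row of the adjugate sums to $\chi(\rho)/\rho$. It follows that the
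polynomial $q=\chi\Delta=\sum_jq_j\rho^j$ satisfies
\[
|q_j|\le2M(F_j+F_{j+1})\le2M\binom{n+1}{j+1}.
\]
Let $\Lambda$ be the least common denominator of $a,r_1,\ldots,r_n$.
The polynomial $q$ becomes integral when multiplied by $\Lambda$, by
the denominators of all rows of $P$, and by those of $p$ and $P_s$. So
its nonzero coefficients have absolute value at least
$1/(\Lambda L^{n+2})$.

Suppose that $q\ne0$, and let $q_j$ be its lowest nonzero coefficient.
For $n\rho\le1/2$ we have
$\sum_{i\ge1}|q_{j+i}|\rho^i\le4nM\rho\binom{n+1}{j+1}$. Thus $\Delta$
has the sign of $q_j$ on all of $(0,\rho_0]$, provided that
\begin{equation}\label{small}
1/\rho_0>4nM\Lambda L^{n+2}\binom{n+1}{j+1}.
\end{equation}

Next we use the expansion $w(\rho)=g/\rho+b+O(\rho)$, where $g$ is the
vector of mean payoffs under $(x,y)$, $Pg=g$, and $g+b=r+Pb$
\cite[Section 8.2]{Put}. It gives
\begin{equation}\label{laurent}
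\Delta(\rho)=(pg-g_s)/\rho+(a+pb-g_s-b_s)+O(\rho).
\end{equation}
Assume that (\ref{small}) holds for every action for which the two
coefficients shown in (\ref{laurent}) are not both zero. Then, for each
action of Player 1, this pair of coefficients is lexicographically at
most $(0,0)$. Let $P',r'$ be defined by $y$ and an arbitrary strategy
of Player 1. We get $P'g\le g$, and $r'+P'u\le g+u$ for $u=b+tg$ with
$t$ large enough. Iteration gives $\sum_{i<m}(P')^ir'\le mg+O(1)$ as
$m\to\infty$. So $y$ holds the mean payoff down to $g$. In the same
way, $x$ secures $g$, and both strategies are optimal in $G_1$.

The first claim now follows from $\Lambda\le M^{n+1}$,
$\binom{n+1}{j+1}\le2^{n+1}$ and $1/(1-\beta)=1+1/\rho_0$.

For fixed $M$ we use $\Lambda\le M!$ and bound the binomial coefficient
more carefully. Before forming $\chi$ and $q$, merge those recurrent
classes of $P$ that are isomorphic as Markov chains with rewards. This
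does not change $\Delta$, and it increases neither the number of states
nor the denominator of any die. So the estimates above remain valid.
For each $t$ there are only finitely many isomorphism types of classes
with at most $t$ states. The number $c$ of remaining classes is thus at
most $n/t+O_{t,M}(1)$ for every $t$, that is, $c=o(n)$ uniformly over
all games. Now $\chi$ vanishes to order exactly $c$ at 0. If one of the
two coefficients in (\ref{laurent}) is nonzero, then $j\le c$, and
$\binom{n+1}{j+1}=e^{o(n)}$. This proves the second claim.
\end{proof}

We turn to the lower bounds. Call a die $(p_1,\ldots,p_d)$, in which
zero entries are allowed, {\em admissible} if
$dp_d>\sum_{j<d}jp_j$. We call $d$ its {\em length}. A die with
$p_d\ge1/2$ is admissible. Any die becomes admissible if we insert
enough zeros before its last face and drop the zeros after it.

\begin{lemma}\label{dice}
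For all sufficiently large $M$ and $m$, there are admissible dice of
height at most $M$, length $d\le M$ and denominator $L\ge\sqrt M$, of
each of the following two kinds:
\begin{enumerate}
\item[(a)] $d=O(M/(\ln M\ln\ln M))$ and $\ln L\ge(1-o(1))M/\ln M$ as
$M\to\infty$;
\item[(b)] $d\le m$ and $\ln L=\Omega(\Phi(m,M))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both kinds come from one construction. Let $u_1,\ldots,u_s$ be distinct
primes, each at most $c$, whose product $U$ satisfies $y\le U\le M$,
where $y=M/c$. Let $\mathcal P$ be a set of primes in $(s,y]$ with
\begin{equation}\label{budget}
(s+1)\sum_{\ell\in\mathcal P}\frac1\ell\le\frac12.
\end{equation}
For $\ell\in\mathcal P$ put $w=\lceil sU/\ell\rceil$, so that
$s\le w\ell/U<s+1$. By the Chinese remainder theorem, there are
integers $0\le a_i<u_i$ for which $a_0=w\ell/U-\sum_{i=1}^sa_i/u_i$ is
an integer. Then $1\le a_0\le s$. We give the die the $s+1$ entries
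\[
\frac{a_0}{\ell},\ \frac{a_1}{u_1\ell},\ \ldots,\ \frac{a_s}{u_s\ell}.
\]
They have height at most $M$, the first has denominator exactly $\ell$,
and their sum is $w/U<(s+1)/\ell$. After doing this for all
$\ell\in\mathcal P$, the unused probability is a multiple of $1/U$ and
is at least $1/2$. We make it the last entry. The resulting die is
admissible, has height at most $M$, and satisfies
\[
d=(s+1)|\mathcal P|+1\le y/2+1\le M,\qquad
L\ge\prod_{\ell\in\mathcal P}\ell.
\]

For (a), let $U$ be the largest product of an initial segment of the
primes that does not exceed $M$, and let $c$ be the next prime. Then
$c\sim\ln M$ and $s\sim\ln M/\ln\ln M$. Let $\mathcal P$ consist of the
primes in $(y/\ln\ln M,y]$. Splitting this interval dyadically gives
$\sum_{\ell\in\mathcal P}1/\ell=O(\ln\ln\ln M/\ln M)$, so
(\ref{budget}) holds. Finally, $|\mathcal P|=O(M/\ln^2M)$ and
$\sum_{\ell\in\mathcal P}\ln\ell\sim y\sim M/\ln M$.

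For (b), let $c=\max\{3\ln M,(M/m)^{1/3}\}$, so that $y\ge M^{2/3}$.
The product of the primes in $(c/2,c]$ exceeds $M$. Multiply them one
at a time, and let $U$ be the last product that does not exceed $M$.
Then $s+1=O(\ln M/\ln c)$. This is $o(\ln M)$, and it is also
$O(\ln m)$ because $M\le mc^3$. Let $\mathcal P$ contain as many primes
from $(y/2,y]$ as possible, subject to $d\le m$. Their reciprocals sum
to $O(1/\ln M)$, so (\ref{budget}) holds. The set $\mathcal P$ is
nonempty, and $|\mathcal P|=\Omega(\min\{y/\ln M,m/(s+1)\})$. Hence
$L\ge\sqrt M$ and $\ln L=\Omega(\min\{y,m\ln c\})$. This is
$\Omega(\Phi(m,M))$, since $\ln c=\Omega(\ln(2+M/m))$ and $y$ equals
either $M/(3\ln M)$ or $mc^2$.
\end{proof}

In what follows, a {\em chain} is a finite Markov chain that almost
surely ends in one of two absorbing states {\bf 0} and {\bf 1}. We
write $h_u$ for the probability of ending in {\bf 1} from state $u$.

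Given a die $(p_1,\ldots,p_d)$ and integers $k>d$ and $\lambda\ge2$,
define a chain $Z_\lambda$ on the states
$1,\ldots,k+d,{\bf 0},{\bf 1}$ as follows. State $i\le k$ moves to
$i+j$ with probability $p_j$. For $1\le j\le d$, the {\em return state}
$k+j$ moves to $j$ with probability $1/\lambda$. With the remaining
probability it moves to {\bf 0} if $j<d$, and to {\bf 1} if $j=d$.

\begin{lemma}\label{walk}
Let $(p_1,\ldots,p_d)$ be an admissible die with denominator $L\ge2$,
let $k>d+1$ be a prime, and put $N=\lceil6kd^2\log_2L\rceil$. There is
a $\lambda\in\{2,\ldots,N+1\}$ for which the least common denominator
$D$ of the numbers $h_i$ in $Z_\lambda$ satisfies
\[
D\ge L^{k-1}(N+1)^{-4d-3}.
\]
Moreover, there is an integer vector $z$, indexed by
$1,\ldots,k+d,{\bf 1}$, with $z\cdot h=1/D$ and
$\|z\|_1\le kL+d\lambda+1$.
\end{lemma}
\begin{proof}
Write
\[
f(w)=L\Big(1-\sum_{j=1}^dp_jw^j\Big)=L\prod_{i=1}^d(1-\alpha_iw),
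\qquad R(x)=L^k\prod_{i=1}^d(x-\alpha_i^k).
\]
We will bound $D$ in terms of the denominator of
$R'(\lambda)/R(\lambda)$, and then choose $\lambda$ so that this
fraction has little cancellation.

{\em The roots of $R$ are distinct.} Every root $w$ of $f$ has
$|w|\ge1$, so $|\alpha_i|\le1$. For such $w$, admissibility gives
$|wf'(w)|/L\ge(dp_d-\sum_{j<d}jp_j)|w|^d>0$. Hence the $\alpha_i$ are
distinct. Suppose that two of them have the same $k$th power $\theta$.
Both have degree at most $d<k$ over $\mathbb Q$, so $x^k-\theta$ is
reducible over $\mathbb Q(\theta)$. Since $k$ is prime, it then has a
root $\xi\in\mathbb Q(\theta)$ \cite[Theorem VI.9.1]{Lang}. One of the
two numbers, say $\alpha_i$, differs from $\xi$. The field
$\mathbb Q(\alpha_i)$ then contains the primitive $k$th root of unity
$\alpha_i/\xi$. This forces $k-1\le d$, a contradiction.

{\em The polynomial $R$ is integral.} Its coefficients are rational by
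symmetry. Let $v_\ell$ be an extension of the $\ell$-adic valuation to
the algebraic numbers, with $v_\ell(\ell)=1$. The coefficients of $f$
are integers with no common factor, so Gauss's lemma gives
$v_\ell(L)+\sum_i\min\{0,v_\ell(\alpha_i)\}=0$. Multiplying by $k$, we
see that the least valuation of a coefficient of $R$ is 0 as well. So
$R\in\mathbb Z[x]$. The same identity shows that, for integers
$\lambda\ge2$,
\begin{equation}\label{val}
v_\ell(R(\lambda))=\sum_{i=1}^d\max\{0,v_\ell(\lambda-\alpha_i^k)\}.
\end{equation}

{\em A lower bound on $D$.} Let $S$ be the $k\times k$ matrix with
$(Sx)_i=x_{i+1}$ for $i<k$ and $(Sx)_k=x_1/\lambda$. Since
$\det(I-\alpha S)=1-\alpha^k/\lambda$, we have
$\det f(S)=\lambda^{-d}R(\lambda)\ne0$. Let $e_1,\ldots,e_k$ be the
unit vectors, and let $\bar h=(h_1,\ldots,h_k)$. The equations for the
absorption probabilities read $f(S)\bar h=Lp_d(1-1/\lambda)e_k$. As
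$S^te_k=e_{k-t}$ for $0\le t<k$, we get
\[
f(S)^{-1}e_{k-t}=\frac{\lambda S^t\bar h}{Lp_d(\lambda-1)}.
\]
The matrix $\lambda S^t$ is integral. Hence $Ef(S)^{-1}$ is integral,
where $E$ is the integer $Lp_d(\lambda-1)D$.

We can write $f(S)=A_0+A_1/\lambda$, with integer matrices $A_0,A_1$
that do not depend on $\lambda$. Taking the logarithmic derivative of
the determinant with respect to $\lambda$ gives
\[
\frac{R'(\lambda)}{R(\lambda)}-\frac d\lambda
=-\frac{1}{\lambda^2}\tr\big(f(S)^{-1}A_1\big).
\]
So $\lambda^2E\,R'(\lambda)/R(\lambda)$ is an integer. With
$g_\lambda=\gcd(R(\lambda),R'(\lambda))$, we obtain
\begin{equation}\label{Dbound}
\lambda^3LD\ge\lambda^2E\ge|R(\lambda)|/g_\lambda\ge L^k/g_\lambda.
\end{equation}

{\em The choice of $\lambda$.} Every $g_\lambda$ divides the resultant
of $R$ and $R'$. This is a nonzero integer of absolute value
\[
L^{k(d-1)}\prod_i|R'(\alpha_i^k)|\le L^{k(2d-1)}2^{d(d-1)}\le L^{3kd},
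\]
so it has at most $3kd\log_2L$ prime factors. For such a prime $\ell$,
an index $i$ and an integer $e\ge1$, let $C(\ell,i,e)$ be the set of
$\lambda\in\{2,\ldots,N+1\}$ with $v_\ell(\lambda-\alpha_i^k)>e-1$.
These sets shrink as $e$ grows. Any two members of $C(\ell,i,e)$ are
congruent modulo $\ell^e$, so the set has at most
$\lceil N/\ell^e\rceil$ members.

Discard every $\lambda$ that lies in some $C(\ell,i,e)$ with
$\ell^e\ge N$. This removes at most one number for each pair
$(\ell,i)$, so at least $N/2$ numbers remain. By (\ref{val}),
$v_\ell(g_\lambda)$ is at most the number of pairs $(i,e)$ with
$\lambda\in C(\ell,i,e)$. Summing over the remaining $\lambda$ gives
\[
\sum_\lambda\ln g_\lambda
\le d\sum_{\ell^e<N}2\Big\lfloor\frac N{\ell^e}\Big\rfloor\ln\ell
\le2d\ln N!\le2dN\ln N.
\]
So $g_\lambda\le N^{4d}$ for some $\lambda$, and (\ref{Dbound}) gives
the claimed bound on $D$.

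{\em The vector $z$.} The numbers $h_1,\ldots,h_{k+d}$ and
$h_{\bf 1}=1$ generate the group $\frac1D\mathbb Z$. So some integer
vector $z$ has $z\cdot h=1/D$. Multiply the equation for $h_i$ by $L$
if $i\le k$, and by $\lambda$ otherwise. This gives $k+d$ integer
vectors orthogonal to $h$, of which $k$ have 1-norm $2L$ and $d$ have
1-norm at most $2\lambda$. They are linearly independent, because
absorption is certain. Hence they span the orthogonal complement of
$h$, which contains $z-e_{\bf 1}/D$. By subtracting an integer
combination of them from $z$, we can make all coefficients of
$z-e_{\bf 1}/D$ in this basis at most $1/2$ in absolute value. Then
$\|z\|_1\le kL+d\lambda+1$.
\end{proof}

Both $\lambda$ and the entries of $z$ may be much larger than $M$. The
next lemma lets us use such numbers in a chain of height $M$.

\begin{lemma}\label{gadget}
Let $B\ge2$ and $\sigma\ge1$ be integers with $B\sigma\le M$. Suppose
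that at most $t$ target states have nonnegative integer weights $w_i$
with sum $W\ge\max\{t,2\}$. There is a gadget of height at most $M$
with at most
\[
\lceil\log_BW\rceil+\frac t\sigma\Big(3+\log_B\frac Wt\Big)
\]
states which, from its entry state, exits to target $i$ with
probability $w_i/W$. The expected time to exit is at most twice its
number of states.
\end{lemma}
\begin{proof}
If only one weight is nonzero, one state suffices. Otherwise let
$e=\lceil\log_BW\rceil$. Multiply all weights by $\lfloor
B^e/W\rfloor$, and add an outcome ``restart'' that brings the total
weight to $B^e$. This outcome has less than half of the total weight.
Let $x_i$ be the resulting probabilities.

Form the $B$-ary Knuth--Yao tree: the number of leaves with outcome $i$
at depth $j$ is the $j$th digit of $x_i$ in base $B$, and every other
node has $B$ children. The number of internal nodes at depth $j$ is
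$B^j-\sum_i\lfloor B^jx_i\rfloor$. This is a sum of at most $t+1$
fractional parts. So it is at most $\min\{t,B^j\}$, and it is 0 for
$j=e$. In total there are at most $t(3+\log_B(W/t))$ internal nodes.

Split the internal nodes at each depth into as few groups of size at
most $\sigma$ as possible. The groups are the states of the gadget, and
their number is as claimed. A group selects uniformly among the
children of its members, and moves to the group or the outcome of the
selected child. A restart leads to the root. All probabilities have
denominator at most $B\sigma$. By induction on $j$, one attempt reaches
a group of $a$ nodes at depth $j$ with probability $aB^{-j}$. So it
produces outcome $i$ with probability $x_i$. An attempt visits each
state at most once, and the expected number of attempts is at most 2.
\end{proof}

\begin{lemma}\label{tie}
Let a chain have at most $n$ states and height at most $M$, where
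$M\ge2$. Suppose that it has states $u,u'$ with $h_u\ge1/2$ and
$0<\delta=h_u-h_{u'}\le1/(50n)$, and that the expected absorption time
from $u'$ is at most $4n$. Then we can add $O(\ln n)$ states to obtain
a witness for $1/\delta$ of height at most $M$.
\end{lemma}
\begin{proof}
Put $K=50n$, and let $e$ be least with $2^e>K^2$. Add a {\em delay} of
$e$ states, which tosses a fair coin until it has seen $e$ heads in a
row and then enters $u$. Its duration $\tau'$ takes each value with
probability at most $2^{-e}$. Add a state of Player 1 with two actions.
The first leads to the delay and the second leads to $u'$. The second
action and the loop at {\bf 1} have reward 1, and all other rewards are
0. The two actions have mean payoffs $h_u$ and $h_{u'}$, so the first
is strictly better in $G_1$.

Let $\gamma=1-\beta\ge\delta$. If $\gamma>1/K$, the first action has
discounted payoff at most
$\mathbb E[\beta^{\tau'}]/\gamma\le2^{-e}/\gamma^2<1$, so the second is
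strictly better.

Now let $\gamma\le1/K$, and let $\tau$ be the absorption time from
$u'$. The discounted payoff from $u'$, multiplied by $\gamma$, is at
least
\[
h_{u'}-\mathbb E[1-\beta^\tau]\ge h_{u'}-\gamma\,\mathbb E[\tau]
\ge h_u-(4n+1)\gamma.
\]
We have $\Pr[\tau'>K]\ge1/2$ and $1-\beta^K\ge K\gamma/2$. So the same
quantity for the delay is at most
\[
h_u\,\mathbb E[\beta^{\tau'}]\le h_u(1-K\gamma/4)\le h_u-K\gamma/8.
\]
Since $K/8>4n+1$, the second action is again strictly better.
\end{proof}

We obtain the states $u,u'$ as follows. Let $z$ be an integer vector
indexed by states of a chain, and let $W\ge2\|z\|_1$ be even. The {\em
comparison} for $z$ consists of two gadgets of total weight $W$, with
entry states $u$ and $u'$. The first uses the weights $\max\{z_i,0\}$
and the second uses $\max\{-z_i,0\}$. Both put an additional weight
$W/2$ on {\bf 1} and the remaining weight on {\bf 0}. Then
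\[
h_u\ge1/2,\qquad h_u-h_{u'}=(z\cdot h)/W.
\]
The chains in the next two lemmas consist of $Z_\lambda$, with its
return states replaced by gadgets, and of further gadgets that are
entered at most once. A return state sends the walk back with
probability at most $1/2$. So each of the states $1,\ldots,k$ and each
gadget is entered at most twice in expectation. The expected absorption
time from $u'$ is therefore at most four times the number of states, as
Lemma \ref{tie} requires.

\begin{lemma}\label{growing}
For every $\epsilon\in(0,1/2]$ there is an $\eta>0$ with the following
property. Let $n,M\ge1/\eta$. Suppose that some admissible die of
height at most $M$ has length $d\le\min\{\eta n,M\}$ and denominator
$L\ge\sqrt M$. Then there is a witness for $L^{(1-\epsilon)n}$ with at
most $n$ states and height at most $M$.
\end{lemma}
\begin{proof}
In this proof, $o(\cdot)$ refers to $\eta\to0$, uniformly in $n$, $M$
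and the die. Choose a prime $k$ between $(1-\epsilon/2)n$ and
$(1-\epsilon/3)n$. Take $N,\lambda,D,z$ from Lemma \ref{walk}.

We have $d(1+\ln k/\ln M)=o(n)$. Indeed, this quantity is at most $3d$
if $M\ge\sqrt k$, and otherwise $d\le\sqrt k$. Since $L\le M^d$, we
also have $\ln(N+1)=O(\ln k+\ln M)$. Hence
\[
d\ln(N+1)=o(n\ln M).
\]
This has two consequences. First, since $L\ge\sqrt M$, we get
$D\ge L^{k-o(n)}\ge L^{(1-\epsilon)n}$. Second, by Lemma \ref{gadget}
with $t=2$, $B=M$ and $\sigma=1$, we can replace all return states by
gadgets with $o(n)$ states in total.

Now add the comparison for $z$, with the parameters
\[
W=2(kL+d\lambda+1),\quad t=2k,\quad
\sigma=\min\{2k,\lfloor M/2\rfloor\},\quad B=\lfloor M/\sigma\rfloor.
\]
Here $W/t=O(d^3L)$, $t/\sigma=O(1+k/M)$ and
$\ln B=\Omega(\ln(2+M/k))$. By Lemma \ref{gadget}, the number of new
states is
\[
O\Big(\ln k+\frac kM\ln(dL)+\frac{\ln L}{\ln(2+M/k)}\Big).
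\]
We bound the last two terms by Lemma \ref{diceupper}. It gives
$\ln(dL)=O(M/\ln M)$, so the second term is $O(k/\ln M)=o(n)$. It also
gives $\ln L=O(d\ln(2+M/d))$. As $2+M/d\le(k/d)(2+M/k)$, the third term
is $O(d\ln(2k/d))=o(n)$.

The chain now has $k+o(n)$ states and height at most $M$, and
$0<h_u-h_{u'}\le1/D\le2^{-n/2}$. Lemma \ref{tie} gives a witness for
$D$ with $k+o(n)\le n$ states.
\end{proof}

For fixed $M$, the term $k/\ln M$ above is not negligible, and we need
a cheaper comparison.

\begin{lemma}\label{fixed}
For fixed $M\ge2$ and $n\to\infty$, there are witnesses for
$L(M)^{n-o(n)}$ with at most $n$ states and height at most $M$.
\end{lemma}
\begin{proof}
Fix an admissible die of height at most $M$ with denominator $L=L(M)$.
Let $d$ be its length, and fix an integer $T>d$. Implied constants may
now depend on $M$, $d$ and $T$. For a large prime $k$, Lemma \ref{walk}
gives $\lambda=O(k)$, $D\ge L^{k-O(\ln k)}$ and $\|z\|_1=O(k)$. We use
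Lemma \ref{gadget} with $B=2$ and $\sigma=1$ throughout. Replacing the
return states by gadgets costs $O(\ln k)$ states.

Let $C$ consist of {\bf 1}, the return states, and the states $i\le k$
with $i\bmod T<d$. Then $|C|\le dk/T+O(1)$. The walk advances by at
least 1 and at most $d$ in each step, so it meets $C$ within $T$ steps.
Hence each $h_i$ is a convex combination of the $h_j$ with $j\in C$,
and the coefficients are multiples of $L^{-T}$. Substituting these
combinations into $z\cdot h$ gives an integer vector $z'$, supported on
$C$, with
\[
z'\cdot h=L^T/D,\qquad\|z'\|_1\le L^T\|z\|_1=O(k).
\]
By the bound on its norm, the entries of $z'$ take only $O(\sqrt k)$
different values. For each nonzero value $a$, let $C_a$ be the set of
states at which it is taken. Add a gadget, with entry state $u_a$, that
exits to a uniformly random member of $C_a$. It needs at most $4|C_a|$
states. We have
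\[
\sum_aa\,|C_a|\,h_{u_a}=L^T/D.
\]
This integer combination has $O(\sqrt k)$ terms and 1-norm $O(k)$. So
its comparison needs only $O(\sqrt k\ln k)$ states.

Lemma \ref{tie} now gives a witness for $L^{k-O(\ln k)}$ with
$k+4dk/T+o(k)$ states. Given a large $n$, take the largest prime
$k\le n/(1+5d/T)$. The witness then has at most $n$ states, and
$k\sim n/(1+5d/T)$. Since $T$ can be arbitrarily large, the lemma
follows.
\end{proof}

When $M$ is large enough to supply about $n^2$ different primes, there
is a much simpler construction, which has an explicit exponent.

\begin{lemma}\label{dense}
For all sufficiently large $n$ and all $M\ge n^4$, there is a witness
for $(M/n)^{(n-4)^2/4}$ with at most $n$ states and height at most $M$.
\end{lemma}
\begin{proof}
Let $k=\lfloor(n-3)/2\rfloor$. Since $M/k\ge n^3$, we can choose $k^2$
distinct primes $q_{ij}\in(M/(2k),M/k]$, where $1\le i,j\le k$. Let $Q$
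be their product. By the Chinese remainder theorem, there are integers
$0<a_{ij}<q_{ij}$ and $0\le A<k^2$ with
$\sum_{i,j}a_{ij}/q_{ij}=A+1/Q$. Put $g=A/k^2$ and $\delta=1/(k^2Q)$.

For $1\le i\le k$, the game has a state $i^+$ with reward 1 and a state
$i^-$ with reward 0. Both move to $j^+$ with probability
$a_{ij}/(kq_{ij})$ and to $j^-$ with probability
$(q_{ij}-a_{ij})/(kq_{ij})$. There are absorbing states {\bf 0} and
{\bf 1} with rewards 0 and 1. Finally, Player 1 has a state with two
actions. The first has reward 0 and leads to $i^-$ for a uniformly
random $i$. The second has reward 1 and leads to {\bf 1} with
probability $g$, and otherwise to {\bf 0}.

After the first action, the index $i$ is uniform at all times. So the
expected rewards are $0,0,g+\delta,g+\delta,\ldots$. After the second
action they are $1,g,g,\ldots$. The first action is strictly better in
$G_1$. For $1-\beta\ge\delta$, however,
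\[
\frac{\beta^2(g+\delta)}{1-\beta}<1+\frac{\beta g}{1-\beta}.
\]
So the game is a witness for $1/\delta\ge(M/n)^{k^2}$, and
$k\ge(n-4)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
All the upper bounds follow from Lemmas \ref{diceupper} and
\ref{upper}. For part 1 we use here that $\ln M=O(\Phi(n,M))$, and for
part 3 that $\ln M=o(M/\ln M)$.

The lower bound in part 2 is Lemma \ref{fixed}, and the asymptotic
formula for $L(M)$ follows from Lemmas \ref{diceupper} and
\ref{dice}(a). The lower bound in part 4 is Lemma \ref{dense}. Under
the assumptions of part 3, the die of Lemma \ref{dice}(a) has length
$o(n)$. So Lemma \ref{growing} applies to it for every fixed
$\epsilon$, which gives the lower bound.

For part 1, take the $\eta$ of Lemma \ref{growing} for $\epsilon=1/2$,
and put $m=\lfloor\eta n\rfloor$. If $M$ exceeds a suitable absolute
constant, we apply that lemma to the die of Lemma \ref{dice}(b). This
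gives $\ln H(n,M)=\Omega(n\,\Phi(m,M))=\Omega(n\,\Phi(n,M))$. For
smaller $M$ we have $\Phi(n,M)=O(1)$, and the witnesses of height 2
from Lemma \ref{fixed} suffice.
\end{proof}

\section{Open problems}
We have found the order of $\ln H(n,M)$ for all $M$ and all large $n$,
but its leading constant only for $M=o(n\ln n\ln\ln n)$. For very large
$M$, the exponent of $M$ lies between $n^2/4-O(n)$ and $n^2/2+O(n)$.
Reaching the upper bound would require almost every transition of a
dense chain to contribute fully to a near tie. Lemma \ref{growing} does
not achieve this, since it needs dice of length small compared to $n$.
Is the correct exponent $(1/2+o(1))n^2$?

One may also ask when discounted optimal strategies become {\em
Blackwell optimal}, that is, optimal for all larger discount factors.
Our lower bounds apply to this threshold too. So does the first bound
of Lemma \ref{upper}, since beyond it no $\Delta$ changes sign. Parts
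1, 3 and 4 of Theorem \ref{main} therefore carry over. For fixed $M$,
however, our arguments only place the base of the exponential between
$L(M)$ and $2L(M)$. What is its exact value?

\end{document}
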